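\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,amsfonts,bm,algorithmic}
\newsiamremark{remark}{Remark}
\newcommand{\s}{{\rm s}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\headers{Threshold for Traveling Wave Detection}{}

\title{The Minimax Threshold for Traveling Wave Detection in Gaussian Time Series and its Attainment by a Balanced Dual SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compact dual singular value decomposition (CDSVD) has been used to identify traveling waves in time series, without a guarantee against false detections. We determine when traveling waves can be told apart from standing waves in a stationary Gaussian series with $m$ channels and $n$ frames, where $m/n\to\gamma\in(0,\infty)$. After an unknown change of channels, the spectral density is assumed to be twice differentiable and well conditioned, uniformly in $m$. A wave is measured by its rotary spectrum $\rho(\omega)$, the relative excess of power in one sense of rotation. The minimax threshold is
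\[
\frac1\pi\int_0^\pi\frac{\rho(\omega)^2}{1+\rho(\omega)^2}\,d\omega=\gamma .
\]
Above it, we construct a consistent test from a convex rescaling of the frequency bands, the right factor of the CDSVD, and a check of leverage scores. The test knows neither the standing-wave background nor the number, shapes and frequencies of the traveling waves. Below it, every background in the class, even a completely known one, admits waves with the prescribed smooth rotary spectrum that no test detects consistently. When the wave patterns span a space of bounded dimension, the CDSVD also yields, above the threshold, a spatial filter correlated with that space.
\end{abstract}

\begin{keywords}
dual matrices, compact dual SVD, traveling wave identification, time reversibility, minimax detection, matrix scaling, random matrices
\end{keywords}

\begin{MSCcodes}
15A23, 15B33, 60B20, 62M15
\end{MSCcodes}

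\section{Introduction}
A standing wave is a fixed spatial pattern whose amplitude varies in time. A traveling wave moves between two patterns in a preferred order. Principal component analysis is unaffected by the order of the frames and so cannot separate the two. Moreover, smooth noise alone produces oscillating components \cite{Shinn}. It is therefore natural to ask how long a record must be before a traveling wave can be distinguished from a superposition of standing waves.

Dual matrices offer a way to bring the order of the frames into the SVD. The SVD of such matrices was studied by Gutin \cite{Gutin} and Qi et al.\ \cite{Qi}. Wei, Ding and Wei \cite{WDW} gave explicit formulas for its compact form, the CDSVD, and applied it with the data as the standard part and their time derivative as the infinitesimal part. They identified traveling waves in brain images through similarities between the two parts of the left singular vectors. Xu et al.\ \cite{Xu} pursued the same goal with a dual QR decomposition.

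The reliability of such identifications has remained open. The similarity in \cite[Proposition 6.1]{WDW} comes from having rank two, which is also true of a sum of two unrelated standing waves. Statistically, the question is whether a spectral density matrix is real. The corresponding test for one covariance matrix in fixed dimension is classical \cite{Khatri,ABJ}, and related measures are used for brain signals \cite{Ewald} and other multivariate series \cite{Bhandari}. In high dimension, phase transitions are known for canonical correlations \cite{BHPZ,JO} and for impropriety coefficients \cite{CLM}. Those results concern identically distributed samples and finitely many spikes. A time series has a different unknown $m$-by-$m$ covariance at every frequency, and none of them can be estimated consistently when $m$ is comparable with the number $n$ of frames.

In this paper, we find the sharp answer for stationary Gaussian series with smooth, well-conditioned spectra and $m$ proportional to $n$. Waves with rotary spectrum $\rho$ require, in the worst case,
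\begin{equation}\label{eq:nstar}
n\approx m\Big/\frac1\pi\int_0^\pi\frac{\rho(\omega)^2}{1+\rho(\omega)^2}\,d\omega
\end{equation}
frames. This number does not depend on the standing-wave background, and it is the same whether the background is known or unknown. No bound on the number of traveling waves is needed, and the lower bound applies to all tests. For constant $|\rho|$, \cref{eq:nstar} formally reduces to $\rho^2=m/(n-m)$, the transition of \cite{CLM} and, for equal dimensions, of \cite{BHPZ}. To our knowledge, the frequency-dependent law and its independence of the background are new.

The main idea is to rescale the frequency bands until their leverage scores are proportional to $\rho^2/(1+\rho^2)$. With this scaling, the equations that govern our test matrix have an explicit solution for every standing-wave background. The same scaling, applied to the spectral density, gives the least favorable prior. Scaling to prescribed leverages goes back to Tyler \cite{Tyler}, Barthe \cite{Barthe} and Forster \cite{Forster}. We also use the matrix concentration theory of Bandeira, Boedihardjo and van Handel \cite{BBvH}, a Fock space factorization in the manner of Lehner \cite{Lehner}, and the conditioned second moment method, as in \cite{PWBM}.

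\Cref{sec:pre} introduces the model and the tools. \Cref{sec:main} states the main theorem and the algorithm. \Cref{sec:upper,sec:lower} prove the two halves of the theorem. \Cref{sec:app} treats the location of the waves and the length of a record, and \cref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\imath$ for the imaginary unit, $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive constants independent of $n$. For matrices, $o(1)$ refers to the spectral norm.

\subsection{The CDSVD of a Time Series}
A dual real matrix is $\bm A=\bm A_\s+\bm A_\ii\epsilon$, where $\epsilon^2=0$. A CDSVD \cite{WDW} is a factorization $\bm A=\bm U\bm\Sigma\bm V^T$ into dual matrices such that $\bm U^T\bm U=\bm V^T\bm V=\bm I$, the matrix $\bm\Sigma$ is diagonal, and $\bm U_\s\bm\Sigma_\s\bm V_\s^T$ is a compact SVD of $\bm A_\s$. The following elementary fact explains why we work with the right factor.

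\begin{proposition}\label{prop:cdsvd}
{\rm(i)} Suppose that $\bm A$ has a CDSVD and that the nonzero singular values $\sigma_j$ of $\bm A_\s$ are simple. Put $\bm E=\bm A_\ii\bm A_\s^T+\bm A_\s\bm A_\ii^T$ and $\bm u_j=\bm U_\s(:,j)$. Then
\[
\bm\Sigma_\ii(j,j)=\frac{\bm u_j^T\bm E\bm u_j}{2\sigma_j},\qquad
\bm U_\ii(:,j)=(\sigma_j^2\bm I-\bm A_\s\bm A_\s^T)^\dagger\bm E\bm u_j .
\]
{\rm(ii)} If $\bm A_\ii=\bm A_\s\bm D$ with $\bm D^T=-\bm D$, then $\bm U_\ii=\bm O$, $\bm\Sigma_\ii=\bm O$, $\bm V_\ii=-\bm D\bm V_\s$ give a CDSVD. The skew-symmetric matrix $\bm Q=\bm V_\s^T\bm V_\ii$ satisfies
\begin{equation}\label{eq:Q}
\bm A_\s(\bm I+\imath\bm D)\bm A_\s^T=\bm U_\s\bm\Sigma_\s(\bm I-\imath\bm Q)\bm\Sigma_\s\bm U_\s^T .
\end{equation}
\end{proposition}
\begin{proof}
For (i), take the infinitesimal part of $\bm A\bm A^T\bm U=\bm U\bm\Sigma^2$ and use $\bm u_j^T\bm U_\ii(:,j)=0$. Part (ii) follows by substitution.
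\end{proof}

When $\bm A_\ii$ consists of the differences $\bm\delta_t=\bm x(t+1)-\bm x(t)$, we have
\[
\bm E=\bm x(n+1)\bm x(n+1)^T-\bm x(1)\bm x(1)^T-\sum\nolimits_t\bm\delta_t\bm\delta_t^T .
\]
Thus, apart from the two end frames, the left factor depends only on sums that are unchanged by time reversal.

\subsection{Standing and Traveling Waves}
We observe $\bm X=[\bm x(1),\dots,\bm x(n)]\in\mathbb R^{m\times n}$, where $\bm x$ is a centered stationary Gaussian series. Its covariances and spectral density are
\[
\bm\Gamma(h)=\E\,\bm x(t+h)\bm x(t)^T,\qquad \bm f(\omega)=\sum\nolimits_h\bm\Gamma(h)e^{-\imath h\omega}=\overline{\bm f(-\omega)} .
\]
A standing wave $\xi(t)\bm c$, with a real stationary amplitude $\xi$, has a real spectral density. So does any sum of independent standing waves. A traveling wave is $\xi_1(t)\bm c-\xi_2(t)\bm d$, where $\bm c,\bm d$ are linearly independent and $\xi_1+\imath\xi_2$ has different powers at $\omega$ and $-\omega$. This is the random-amplitude version of the pattern $\cos(\omega t)\bm c-\sin(\omega t)\bm d$ of \cite{Feeny,WDW}, and it makes $\bm f$ nonreal. The series is time reversible exactly when $\bm f$ is real.

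\begin{definition}\label{def:class}
For $K\ge1$, the class $\cF(K)$ consists of the spectral densities $\bm f$ for which there is an invertible real $\bm T$ such that $\bm f_T=\bm T\bm f\bm T^T$ is twice continuously differentiable and, for all $\omega$,
\[
\bm f_T(\omega)\succeq K^{-1}\bm I,\qquad \|\bm f_T(\omega)\|,\ \|\bm f_T'(\omega)\|,\ \|\bm f_T''(\omega)\|\le K .
\]
Its real members form the class $\cF_0(K)$ of standing-wave backgrounds.
\end{definition}

\begin{definition}
The rotary spectrum \cite{Gonella} of a spatial filter $\bm z\in\mathbb C^m\setminus\{\bm 0\}$ is
\[
\rho_{\bm z}(\omega)=\frac{\bm z^*\bm f(\omega)\bm z-\bm z^*\bm f(-\omega)\bm z}{\bm z^*\bm f(\omega)\bm z+\bm z^*\bm f(-\omega)\bm z}.
\]
For an odd function $\rho$ and a spectral density $\bm f$, put
\[
\cI(\rho)=\frac1\pi\int_0^\pi\frac{\rho(\omega)^2}{1+\rho(\omega)^2}\,d\omega,\qquad \cI(\bm f)=\max_{\bm z}\cI(\rho_{\bm z}).
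\]
\end{definition}

The number $\cI(\bm f)\in[0,1/2]$ is invariant under changes of channels, and it vanishes exactly when $\bm f$ is real. For $\bm f\in\cF(K)$, every $\rho_{\bm z}$ is $K^2$-Lipschitz, because $\rho_{\bm z}=\tanh\frac12\log\big(\bm z^*\bm f(\omega)\bm z/\bm z^*\bm f(-\omega)\bm z\big)$.

\subsection{Gaussian Matrices}
Let $\cH=\cH_0+\sum_j\xi_j\cH_j$, where the $\cH_j$ are $d$-by-$d$ Hermitian matrices and the $\xi_j$ are independent standard real Gaussians. Put $\cS[\bm Z]=\sum_{j\ge1}\cH_j\bm Z\cH_j$ and $\sigma^2=\|\cS[\bm I]\|$. Let $v^2$ be the norm of the covariance matrix of the entries of $\cH$. The creation operators $l_j$ on the full Fock space, with vacuum vector $\phi_0$, satisfy $l_j^*l_k=\delta_{jk}$ and $l_j^*\phi_0=0$. Identifying a matrix $\bm Z$ with $\bm Z\otimes1$, define
\[
\cL=\sum\nolimits_{j\ge1}\cH_j\otimes l_j,\qquad \cH_{\rm free}=\cH_0+\cL+\cL^* ,
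\]
so that $\cL^*\bm Z\cL=\cS[\bm Z]$. For $\kappa>0$, let $\cG_\kappa$ be the compression of $(\cH_{\rm free}-\imath\kappa)^{-1}$ to $\mathbb C^d\otimes\phi_0$.

\begin{proposition}[{\cite[Theorems 2.1 and 2.8]{BBvH}, \cite{HT}}]\label{prop:free}
\begin{enumerate}
\item[{\rm(i)}] With probability at least $1-e^{-t^2}$, every eigenvalue of $\cH$ is within $C(\sqrt{v\sigma}(\log d)^{3/4}+vt)$ of the spectrum of $\cH_{\rm free}$, where $C$ is universal.
\item[{\rm(ii)}] $\|\E(\cH-\imath\kappa)^{-1}-\cG_\kappa\|\le v^2\sigma^2\kappa^{-5}$.
\item[{\rm(iii)}] $(\cH_0-\imath\kappa-\cS[\cG_\kappa])\,\cG_\kappa=\bm I$.
\end{enumerate}
\end{proposition}

\section{Threshold for Traveling Wave Detection}\label{sec:main}
A test is a rule that reports either ``standing'' or ``traveling'' from $\bm X$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $m/n\to\gamma\in(0,\infty)$ and $K\ge1$.
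\begin{enumerate}
\item[{\rm(i)}] For every $\delta>0$ there is a test whose probability of reporting ``traveling'' tends to $0$ uniformly over $\cF_0(K)$, and to $1$ uniformly over all $\bm f\in\cF(K)$ with
\[
\cI(\bm f)\ge\gamma+\delta .
\]
It consists of runs of \cref{alg:test} whose number and parameters depend only on $K,\gamma,\delta$.
\item[{\rm(ii)}] Let $\rho$ be odd, $2\pi$-periodic and twice continuously differentiable, with $|\rho|<1$ and
\[
\cI(\rho)<\gamma .
\]
There are $K',C$, depending only on $K,\gamma,\rho$, with the following property. Take any backgrounds $\bm f_n^0\in\cF_0(K)$, and any tests that report ``traveling'' with probability $\alpha_n$ under $\bm f_n^0$. Then for large $n$ there is $\bm f_n\in\cF(K')$ such that $\bm f_n-\bm f_n^0$ has rank at most two at each frequency, some filter has rotary spectrum exactly $\rho$ under $\bm f_n$, and the probability of reporting ``traveling'' under $\bm f_n$ is at most $C\sqrt{\alpha_n}+o(1)$.
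\end{enumerate}
\end{theorem}

The tests in (ii) may use full knowledge of $\bm f_n^0$ and $\rho$. Since (i) holds for every $K$, and in particular for $K'$, the two statements match.

We now describe the test. Put $B=\lfloor n^{1/3}\rfloor$ and $N=\lfloor n/(2B)\rfloor-B-1$, so that $2BN/n\to1$. For $b=1,\dots,B$, let $\omega_b$ be the midpoint of the band $((b-1)\pi/B,\,b\pi/B)$. The vectors $(e^{-\imath\omega t})_{t=1}^n$ with $\omega\in2\pi\mathbb Z/n$ in this band span a space of dimension at least $N+B$. Choose $N$ orthonormal vectors in that space which vanish at the last $B$ times, and collect them in $\bm\Phi_b$. Put $\omega_{-b}=-\omega_b$, $\bm\Phi_{-b}=\overline{\bm\Phi}_b$ and
\[
\bm Y_g=n^{-1/2}\bm X\bm\Phi_g\in\mathbb C^{m\times N},\qquad g=\pm1,\dots,\pm B .
\]

A \emph{template} is an odd step function $r:(-\pi,\pi)\to(-1,1)$ with finitely many steps. It is a guess for a lower bound on the rotary spectrum. Put $r_g=r(\omega_g)$. From now on, the indices $g$ and $b=|g|$ run only over the bands with $r_g\ne0$. For real weights $s=(s_g)$ of either sign, define
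\[
\bm M_s=\sum\nolimits_gs_g\bm Y_g\bm Y_g^*,\qquad
\widehat\ell_g(s)=\frac{s_g}{N}\tr(\bm Y_g^*\bm M_s^{-1}\bm Y_g).
\]
For positive weights, $\widehat\ell_g(s)\in[0,1]$ is the average leverage score of band $g$. We always have $N\sum_g\widehat\ell_g(s)=m$. The target leverages are
\begin{equation}\label{eq:target}
\ell_g=\theta\,\frac{r_g^2}{1+r_g^2},\qquad\text{with $\theta$ chosen so that } N\sum\nolimits_g\ell_g=m .
\end{equation}
Thus $\theta\to\gamma/\cI(r)$.

\begin{algorithm}[ht]
\caption{Traveling Wave Detection by the Balanced CDSVD.}\label{alg:test}
\begin{algorithmic}
\REQUIRE{$\bm X\in\mathbb R^{m\times n}$, a template $r$ with $\theta<1$, and a tolerance $\eta>0$.}
\STATE{\textbf{Step 1}. Compute $\bm Y_g$ and $\ell_g$.}
\STATE{\textbf{Step 2}. Minimize the convex function
\[
\mathcal J(u)=\log\det\Big(\sum\nolimits_ge^{u_{|g|}}\bm Y_g\bm Y_g^*\Big)-N\sum\nolimits_g\ell_gu_{|g|},
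\]
normalized by $\min_bu_b=0$, and set $w_g=e^{u_{|g|}}$. If no minimizer exists, report ``traveling''.}
\STATE{\textbf{Step 3}. Set
\[
d_g=1-\frac1{r_g},\quad s_g=\frac{w_g(1-\ell_g)d_g}{1-d_g\ell_g},\quad a_b=s_b+s_{-b},\quad \nu_b=\frac{s_{-b}-s_b}{a_b}.
\]}
\STATE{\textbf{Step 4}. Concatenate the blocks $\sqrt{a_b}\,[{\rm Re}\,\bm Y_b\;\;{\rm Im}\,\bm Y_b]$ into $\bm A_\s$. Let $\bm D$ be block diagonal with blocks $\nu_b\bigl[\begin{smallmatrix}\bm O&\bm I_N\\-\bm I_N&\bm O\end{smallmatrix}\bigr]$.}
\STATE{\textbf{Step 5}. Form the CDSVD of $\bm A_\s+\bm A_\s\bm D\epsilon$ as in \cref{prop:cdsvd}(ii), and set $\bm Q=\bm V_\s^T\bm V_\ii$.}
\ENSURE{``Standing'' if $\|\bm Q\|\le1-\eta$ and $\max_g|\widehat\ell_g(s)-d_g\ell_g|\le\eta$; otherwise ``traveling''.}
\end{algorithmic}
\end{algorithm}

The function $\mathcal J$ is convex by the Cauchy--Binet formula, and it is unchanged when a constant is added to all $u_b$. Steps 3 and 4 are well defined. Indeed,
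\begin{equation}\label{eq:dl}
(1+|r_g|^{-1})\ell_g=\theta\,\frac{r_g^2+|r_g|}{1+r_g^2}\le\theta<1,
\end{equation}
and $a_b$ is a positive multiple of $1+(r_b^{-2}-1)\ell_b$. The infinitesimal part $\bm A_\s\bm D$ is a modified time derivative, which multiplies band $b$ by $\imath\nu_b$ in place of $\imath\omega_b$.

Expanding $\bm Y_b\bm Y_b^*$ into real and imaginary parts gives $\bm M_s=\bm A_\s(\bm I+\imath\bm D)\bm A_\s^T$. The spectrum of $\imath\bm Q$ is symmetric about zero, so \cref{eq:Q} yields
\begin{equation}\label{eq:equiv}
\|\bm Q\|\le1-\eta\iff\bm M_s\succeq\eta\,\bm A_\s\bm A_\s^T .
\end{equation}

\section{Detection Above the Threshold}\label{sec:upper}
Fix a template with $\cI(r)>\gamma$. The output of \cref{alg:test} is unchanged by $\bm X\mapsto\bm T\bm X$, so we take $\bm T=\bm I$ in \cref{def:class}. We treat an arbitrary sequence of spectral densities in $\cF(K)$, which gives uniformity over the class. All $o(1)$ terms are uniform in $g$. Let $\bm Y$ be the concatenation of the $\bm Y_g$, and write
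\[
\bm f_g=\bm f(\omega_g),\qquad e_g(\bm G)=\frac1n\tr(\bm f_g\bm G),\qquad \langle h\bm f\rangle=\frac Nn\sum\nolimits_gh_g\bm f_g .
\]
The proof of \cref{thm:main}(i) rests on five lemmata.

\begin{lemma}\label{lem:cov}
For deterministic bounded Hermitian $\bm G$ and bounded real $h_g$,
\begin{equation}\label{eq:cov}
\E[\bm Y^*\bm G\bm Y]=\diag\big(e_g(\bm G)\bm I_N\big)+o(1),\qquad
\E[\bm Y\diag(h_g\bm I_N)\bm Y^*]=\langle h\bm f\rangle+o(1).
\end{equation}
Moreover, $c\bm I\preceq\bm Y\bm Y^*\preceq C\bm I$ with probability at least $1-Ce^{-cn}$.
\end{lemma}
\begin{proof}
The concatenation $\bm\Phi$ of the $\bm\Phi_g$ has orthonormal columns. The entries of $\bm X$ have the block Toeplitz covariance $[\bm\Gamma(t-t')]$, which lies between $K^{-1}\bm I$ and $K\bm I$. Since $\|\bm\Gamma(h)\|\le K/h^2$, deleting the lags beyond $B$ changes this matrix, and $\bm f$, by $O(1/B)$. The truncated matrix differs from a block circulant only in blocks with $t>n-B$ or $t'>n-B$, where $\bm\Phi$ vanishes. The Fourier vectors block diagonalize the circulant, and its symbol on band $g$ is $\bm f_g+O(1/B)$. Hence, uniformly over unit vectors $\bm z$ and $\bm y=(\bm y_g)$,
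\[
n\,\E|\bm z^*\bm Y\bm y|^2=\sum\nolimits_g\|\bm y_g\|^2\,\bm z^*\bm f_g\bm z+O(1/B).
\]
Summing over the eigenvectors $\bm z$ of $\bm G$, or over the coordinate vectors $\bm y$, gives \cref{eq:cov}.

For real unit vectors, $\bm z^T\bm X\bm y$ has variance at most $K$, so a net argument gives $\|\bm X\|\le C\sqrt n$ with the stated probability. The real projection $\bm\Phi\bm\Phi^*$ has rank at least $2m$, by \cref{eq:target}. Bounding the Gaussian density, we get $\mathbb P(\|\bm Y^*\bm z\|\le2t)\le(Ct)^{2m}$ for real unit $\bm z$ and small $t$. A $(t/C)$-net of the sphere has at most $(C'/t)^m$ points. A union bound with a small fixed $t$ gives the lower bound on the real matrix $\bm Y\bm Y^*$.
\end{proof}

Let $s$ be a bounded sequence of weights. We call $(\bm G,\lambda)$ a \emph{solution for $s$} if $c\bm I\preceq\bm G\preceq C\bm I$, the real numbers $\lambda_g$ satisfy $c\le|1-\lambda_g|\le C$, and
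\begin{subequations}\label{eq:sol}
\begin{align}
s_g(1-\lambda_g)\,e_g(\bm G)&=\lambda_g+o(1),\label{eq:sola}\\
\langle s(1-\lambda)\bm f\rangle&=\bm G^{-1}+o(1).\label{eq:solb}
\end{align}
\end{subequations}
The solution is \emph{stable} if, in addition,
\begin{equation}\label{eq:stable}
\langle s(1-\lambda)\lambda\bm f\rangle\preceq(1-c)\,\bm G^{-1}.
\end{equation}

\begin{lemma}\label{lem:equiv}
There are events $\cE_n$ with $\mathbb P(\cE_n)\to1$, on which $c\bm I\preceq\bm Y\bm Y^*\preceq C\bm I$, such that the following statements hold along every sequence or subsequence of outcomes in $\cE_n$. The bounded weights $s$ may depend on the outcome.
\begin{enumerate}
\item[{\rm(a)}] If $\bm M_s\succeq c\bm I$, then $(\bm G,\widehat\ell(s))$ is a solution for some $\bm G$.
\item[{\rm(b)}] If $(\bm G,\lambda)$ is a stable solution, then $\|\bm M_s^{-1}\|\le C$ for large $n$, and $\widehat\ell_g(s)=\lambda_g+o(1)$.
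\end{enumerate}
The resulting constants depend only on $K,\gamma,r$ and on the constants in the hypotheses.
\end{lemma}
\begin{proof}
\emph{Reduction to deterministic weights.}
For an integer $j$, choose a smooth compactly supported $\chi_j$ with $\chi_j(x)=1/x$ for $1/j\le|x|\le j$. For $\|s\|_\infty\le j$, consider
\begin{equation}\label{eq:three}
\lambda_{\min}(\bm M_s),\qquad\sigma_{\min}(\bm M_s),\qquad\frac{s_g}N\tr\big(\bm Y_g^*\chi_j(\bm M_s)\bm Y_g\big).
\end{equation}
On $\{\|\bm Y\|\le C\}$ these are Lipschitz in $\bm Y$ for the spectral norm and in $s$ for the maximum norm. Also, $\bm Y$ is a $C/\sqrt n$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, applied to Lipschitz extensions, each quantity deviates from its mean by a fixed $t>0$ with probability $O(e^{-cn})$. A $t$-net of the weights has only $e^{O(B)}$ points. So for each $j$, the largest deviation over $s$ and $g$ tends to zero in probability.

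Letting $j$ grow slowly, we obtain events $\cE_n$ on which the bounds of \cref{lem:cov} hold and these deviations tend to zero for every fixed $j$. Given outcomes in $\cE_n$ and weights $s$, freeze $s$ and apply it to an independent copy of $\bm Y$. With probability tending to one, the quantities \cref{eq:three} change by $o(1)$. It therefore suffices to treat deterministic $s$, with hypotheses and conclusions understood in probability.

\emph{Linearization.}
Let $\varsigma_g=\pm1$ be the sign of $s_g$, with $\varsigma_g=1$ if $s_g=0$. Put $\bm\Xi=\diag(\varsigma_g\bm I_N)$, $\bm Z=\bm Y\diag(|s_g|^{1/2}\bm I_N)$ and
\[
\cH=\begin{bmatrix}\bm O&\bm Z\\ \bm Z^*&-\bm\Xi\end{bmatrix},\qquad
\cH^{-1}=\begin{bmatrix}\bm M_s^{-1}&\bm M_s^{-1}\bm Z\bm\Xi\\ \bm\Xi\bm Z^*\bm M_s^{-1}&\bm\Xi\bm Z^*\bm M_s^{-1}\bm Z\bm\Xi-\bm\Xi\end{bmatrix}.
\]
Here $\cH$ is invertible exactly when $\bm M_s$ is. The average diagonal entry of $\cH^{-1}$ over band $g$ is $-\varsigma_g(1-\widehat\ell_g(s))$. In \cref{prop:free} we have $d=O(n)$, $\sigma=O(1)$, $v=O(n^{-1/2})$, $\cH_0=\diag(\bm O,-\bm\Xi)$ and
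\[
\cS[\diag(\bm G,\bm H)]=\diag\big(\E[\bm Z\bm H\bm Z^*],\ \E[\bm Z^*\bm G\bm Z]\big).
\]
Suppose that the event $\{\sigma_{\min}(\bm M_s)\ge c,\ \|\bm Y\|\le C\}$ has probability tending to one. Let $\overline\cG$ be the expectation of $\cH^{-1}$ times its indicator. The symmetry $\bm Y\mapsto-\bm Y$ makes $\overline\cG$ block diagonal. On the event, $(\cH-\imath\kappa)^{-1}=\cH^{-1}+O(\kappa)$, and off it the resolvent has norm at most $1/\kappa$. If $\kappa\to0$ slowly enough, \cref{prop:free}(ii) gives
\begin{equation}\label{eq:Gbar}
\overline\cG=\cG_\kappa+o(1).
\end{equation}

\emph{Proof of} (a).
Write $\overline\cG=\diag(\bm G,\bm H)$. Then $c\bm I\preceq\bm G\preceq C\bm I$ and $\|\bm H\|\le C$. By \cref{eq:Gbar} and \cref{prop:free}(iii),
\[
(\cH_0-\cS[\overline\cG])\,\overline\cG=\bm I+o(1).
\]
By \cref{eq:cov}, the lower block reads $-\diag\big(\varsigma_g(1+s_ge_g(\bm G))\bm I_N\big)\bm H=\bm I+o(1)$. Hence $|1+s_ge_g(\bm G)|\ge c$ and
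\[
\bm H=-\diag\big(\varsigma_g(1-\lambda_g)\bm I_N\big)+o(1),\qquad 1-\lambda_g:=\big(1+s_ge_g(\bm G)\big)^{-1}.
\]
This gives \cref{eq:sola}, and the upper block gives \cref{eq:solb}. Averaging the diagonal of $\bm H$ over band $g$ and using the concentration above, we get $\widehat\ell_g(s)=\lambda_g+o(1)$.

\emph{Proof of} (b).
Put $\cG=\diag\big(\bm G,-\diag(\varsigma_g(1-\lambda_g)\bm I_N)\big)$. Both $\cG$ and $\cG^{-1}$ are bounded. By \cref{eq:cov,eq:sol}, $\cG^{-1}+\cS[\cG]=\cH_0+o(1)$. Therefore
\begin{equation}\label{eq:factor}
\cH_{\rm free}=(\bm I+\cL^*\cG)\,\cG^{-1}(\bm I+\cG\cL)+o(1).
\end{equation}
The positive map $\mathcal T[\,\cdot\,]=\cS[\cG\,\cdot\,\cG]$ satisfies $\|(\cG\cL)^k\|^2=\|\mathcal T^k[\bm I]\|$. It is bounded and exchanges the two diagonal blocks. By \cref{eq:cov}, the upper block of $\mathcal T^2[\diag(\bm G^{-1},\bm O)]$ is
\[
\langle s^2(1-\lambda)^2e(\bm G)\bm f\rangle+o(1)=\langle s(1-\lambda)\lambda\bm f\rangle+o(1)\preceq(1-c/2)\,\bm G^{-1}.
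\]
Positivity now gives $\|\mathcal T^k[\bm I]\|\le C(1-c')^k$, so $\bm I+\cG\cL$ has a bounded inverse. The product in \cref{eq:factor} thus has the bounded inverse $(\bm I+\cG\cL)^{-1}\cG(\bm I+\cL^*\cG)^{-1}$. Its compression to $\mathbb C^d\otimes\phi_0$ is $\cG$, because $\cL^*$ annihilates that space.

It follows that $\|\cH_{\rm free}^{-1}\|\le C$, and that $\cG_\kappa=\cG+o(1)$ when $\kappa\to0$. \Cref{prop:free}(i) with $t=n^{1/4}$ gives $\|\bm M_s^{-1}\|\le\|\cH^{-1}\|\le2C$ with probability tending to one. Then \cref{eq:Gbar} gives $\overline\cG=\cG+o(1)$, and averaging over band $g$ completes the proof.
\end{proof}

In the next three lemmata, the outcomes lie in $\cE_n$ and $n$ is large. Their proofs are deterministic.

\begin{lemma}\label{lem:balance}
The function $\mathcal J$ has a minimizer. For every normalized minimizer, $\widehat\ell_g(w)=\ell_g$ and $1\le w_g\le\Lambda$, where $\Lambda$ depends only on $K,\gamma,r$.
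\end{lemma}
\begin{proof}
We have $\partial\mathcal J/\partial u_b=2N(\widehat\ell_b(w)-\ell_b)$, and these derivatives sum to zero. The numbers $o_b=\ell_b/(1-\ell_b)$ lie between two positive constants. Fix $\Lambda\ge2+K^2\max_{b,b'}o_b/o_{b'}$. If $1\le w_g\le\Lambda$, then \cref{lem:equiv}(a) gives
\[
\widehat\ell_b(w)/(1-\widehat\ell_b(w))=w_be_b(\bm G)+o(1),\qquad c\le e_b(\bm G)\le K^2e_{b'}(\bm G).
\]
Consequently,
\begin{equation}\label{eq:ratio}
\widehat\ell_b(w)\le\ell_b\ \text{ and }\ \widehat\ell_{b'}(w)\ge\ell_{b'}\quad\Longrightarrow\quad w_b/w_{b'}\le\Lambda-1 .
\end{equation}
Minimize $\mathcal J$ over the box $0\le u_b\le\log\Lambda$. If the gradient there were nonzero, it would have a negative entry $b$ and a positive entry $b'$. These force $w_b=\Lambda$ and $w_{b'}=1$, contrary to \cref{eq:ratio}. So the gradient vanishes, and the point is a global minimizer. By \cref{eq:ratio}, no global minimizer has $\max w/\min w=\Lambda$. The set of minimizers is convex, so this ratio is below $\Lambda$ for all of them.
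\end{proof}

The next lemma is the reason for the choice \cref{eq:target}.

\begin{lemma}\label{lem:null}
Suppose that $\bm f$ is real, $1\le w_g=w_{-g}\le\Lambda$ and $\widehat\ell_g(w)=\ell_g+o(1)$. Then the weights $s$ of Step~3 satisfy $\bm M_s\succeq c\bm I$ and $\widehat\ell_g(s)=d_g\ell_g+o(1)$, where $c$ depends only on $K,\gamma,r$.
\end{lemma}
\begin{proof}
Put $p_g=w_g(1-\ell_g)$. \Cref{lem:equiv}(a), applied to $w$, gives $\bm G$ with
\[
p_ge_g(\bm G)=\ell_g+o(1),\qquad\langle p\bm f\rangle=\bm G^{-1}+o(1).
\]
For $0\le\tau\le1$, define
\[
d_g^\tau=1-\tau/r_g,\qquad\lambda_g^\tau=d_g^\tau\ell_g,\qquad s_g^\tau=p_gd_g^\tau/(1-\lambda_g^\tau).
\]
Then $s^0=w$ and $s^1=s$, and $\lambda_g^\tau\le\theta$ by \cref{eq:dl}. We claim that $(\bm G,\lambda^\tau)$, with the same $\bm G$ for all $\tau$, is a stable solution for $s^\tau$.

Equation \cref{eq:sola} holds because $s^\tau_g(1-\lambda^\tau_g)=p_gd^\tau_g$. Since $\bm f$ is real, $\bm f_{-g}=\bm f_g$. Also $p$ and $\ell$ are even in $g$, while $r$ is odd. The terms odd in $g$ cancel, and we obtain
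\begin{align*}
\langle s^\tau(1-\lambda^\tau)\bm f\rangle&=\langle p\bm f\rangle,\\
\langle s^\tau(1-\lambda^\tau)\lambda^\tau\bm f\rangle&=\langle p\,\ell\,(1+\tau^2r^{-2})\bm f\rangle\preceq\theta\,\langle p\bm f\rangle .
\end{align*}
As $\theta\to\gamma/\cI(r)<1$, these are \cref{eq:solb,eq:stable}, which proves the claim.

\Cref{lem:equiv}(b) applies to every sequence of values of $\tau$. Hence $\|\bm M_{s^\tau}^{-1}\|\le C$ for all $\tau\in[0,1]$ and large $n$. The matrix $\bm M_{s^\tau}$ is continuous in $\tau$ and positive definite at $\tau=0$, so $\bm M_s\succeq C^{-1}\bm I$. The leverages are given by \cref{lem:equiv}(b) at $\tau=1$.
\end{proof}

\begin{lemma}\label{lem:alt}
Suppose that some filter $\bm z$ satisfies
\begin{equation}\label{eq:dom}
\rho_{\bm z}(\omega)/r(\omega)\ge1+h\quad\text{whenever }r(\omega)\ne0,
\end{equation}
where $h>0$ is fixed. If $\eta$ is small enough in terms of $h,\gamma,r$, then \cref{alg:test} reports ``traveling''.
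\end{lemma}
\begin{proof}
Suppose that it reports ``standing'' along a subsequence. By \cref{eq:equiv} and \cref{lem:balance}, $\bm M_s\succeq c\eta\bm I$. \Cref{lem:equiv}(a) then shows that
\[
\bm F:=\langle s(1-\widehat\ell(s))\bm f\rangle=\bm G^{-1}+o(1)
\]
is positive definite. On the other hand, the leverage condition gives $|s_g(1-\widehat\ell_g(s))-p_gd_g|\le C\eta p_g$, where $p_g=w_g(1-\ell_g)$ and $C$ depends only on $\gamma,r$. Pairing the bands $b$ and $-b$, we find
\[
\bm z^*\bm F\bm z\le\frac Nn\sum\nolimits_bp_b\,\bm z^*(\bm f_b+\bm f_{-b})\bm z\,\Big(1-\frac{\rho_{\bm z}(\omega_b)}{r_b}+C\eta\Big).
\]
This is negative when $C\eta<h$, a contradiction.
\end{proof}

These lemmata give the first half of the main theorem.

\begin{proof}[Proof of \cref{thm:main}{\rm(i)}]
Let $1/h$ be a large integer, and divide $[0,\pi]$ into intervals of length $\pi h$. Consider the finitely many templates that are constant on these intervals, take values in $h\mathbb Z$, and satisfy $\cI(r)\ge\gamma+\delta/2$. Run \cref{alg:test} for each, with one small $\eta$, and report ``traveling'' if some run does.

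If $\bm f\in\cF_0(K)$, then \cref{lem:balance,lem:null} and \cref{eq:equiv} show that every run reports ``standing'' with probability tending to one.

If $\cI(\rho_{\bm z})\ge\gamma+\delta$, define $r$ on each interval to have the sign of $\rho_{\bm z}$ and the modulus $h\max\{\lfloor\min|\rho_{\bm z}|/h\rfloor-1,\,0\}$. Then \cref{eq:dom} holds and $|r-\rho_{\bm z}|\le(2+\pi K^2)h$. The function $x^2/(1+x^2)$ is $1$-Lipschitz, so $r$ belongs to our family once $(2+\pi K^2)h\le\delta/2$. \Cref{lem:alt} completes the proof.
\end{proof}

\section{Undetectable Waves Below the Threshold}\label{sec:lower}
We modify the background $\bm f=\bm f_n^0$ along two random real filters, again taking $\bm T=\bm I$. Up to a scalar factor, their joint spectral density will be
\[
\bm\Theta(\omega)=\frac{\bm I_2+\rho(\omega)\bm J}{1+\rho(\omega)^2},\qquad\bm J=\begin{bmatrix}0&-\imath\\ \imath&0\end{bmatrix}.
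\]
This is the multiple of $\bm I_2+\rho\bm J$ closest to $\bm I_2$ in the Frobenius norm. Direct calculation gives
\begin{equation}\label{eq:Theta}
{\rm Re}\big[(\bm\Theta-\bm I_2)^2\big]=\frac{\rho^2}{1+\rho^2}\,\bm I_2,\qquad
\|\bm\Theta-\bm I_2\|=\frac{|\rho|+\rho^2}{1+\rho^2}<1 .
\end{equation}
Fix $\delta_0>0$ and $\zeta,\beta\in(0,1)$ with
\[
\zeta>\max_\omega\|\bm\Theta(\omega)-\bm I_2\|^2,\qquad\cI(\rho)+\delta_0<\beta\zeta\gamma .
\]
Let $n'=n+\lceil n^{2/3}\rceil$. In this section a subscript $k=1,\dots,n'$ means evaluation at $2\pi k/n'$. Put
\[
m_0=\sum\nolimits_k\Big(\frac{\rho_k^2}{1+\rho_k^2}+\delta_0\Big),\qquad\mu_k=\frac1{m_0}\Big(\frac{\rho_k^2}{1+\rho_k^2}+\delta_0\Big).
\]
Then $\sum_k\mu_k=1$ and $\mu_k\ge c/n$. For large $n$, we also have $m_0\le\beta\zeta m$.

We first balance the background. The function
\[
\log\det\Big(\sum\nolimits_k\mu_ke^{u_k}\bm f_k\Big)-m\sum\nolimits_k\mu_ku_k
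\]
is invariant under adding a constant to $u$. It is coercive modulo constants, since $\bm f_k\succeq K^{-1}\bm I$. Take a minimizer with $\sum_k\mu_ke^{u_k}=1$. The real matrix $\bm F=\sum_k\mu_ke^{u_k}\bm f_k$ lies between $K^{-1}\bm I$ and $K\bm I$, and $e^{u_k}\tr(\bm F^{-1}\bm f_k)=m$. Change channels by $\bm F^{-1/2}$, which replaces $K$ by $K^2$. In the new channels put $\varphi=\tr\bm f/m$ and $\bm g=\bm f/\varphi$. Then
\begin{equation}\label{eq:bal}
\tr\bm g(\omega)=m,\qquad\sum\nolimits_k\mu_k\bm g_k=\bm I_m .
\end{equation}

Let $\bm W\in\mathbb R^{m\times2}$ have independent $N(0,1/m)$ entries, and put $\bm S(\omega)=\bm W^T\bm g(\omega)\bm W$. This matrix has mean $\bm I_2$ and entries of variance $O(1/m)$, and its Lipschitz constant in $\omega$ is at most $C\|\bm W\|^2$. Hence for some $t_n\to0$ the set
\[
\mathcal A=\big\{\bm W:\max\nolimits_\omega\|\bm S(\omega)-\bm I_2\|\le t_n\big\}
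\]
has probability tending to one. On $\mathcal A$ we also have $\|\bm W^T\bm W-\bm I_2\|\le t_n$, by \cref{eq:bal}. Our prior is the law of $\bm W$ conditioned on $\mathcal A$. Define
\begin{gather*}
\bm R=\bm g^{1/2}\bm W\bm S^{-1/2},\qquad\bm H=\bm S^{-1/2}\bm\Theta\bm S^{-1/2}-\bm I_2,\\
\bm f^W=\bm f^{1/2}(\bm I+\bm R\bm H\bm R^T)\bm f^{1/2}
=\bm f+\varphi\,\bm g\bm W\bm S^{-1}(\bm\Theta-\bm S)\bm S^{-1}\bm W^T\bm g .
\end{gather*}
The real matrix $\bm R$ has orthonormal columns, and $\bm f^W(-\omega)=\overline{\bm f^W(\omega)}$. The first expression for $\bm f^W$ bounds it from below and the second bounds its derivatives, so $\bm f^W\in\cF(K')$ for a fixed $K'$. The difference $\bm f^W-\bm f$ has rank at most two. Finally, $\bm W^T\bm f^W\bm W=\varphi\bm\Theta$, so the filter $\bm W(1,\imath)^T$ has rotary spectrum exactly $\rho$.

For $\bm W,\widetilde{\bm W}\in\mathcal A$, mark the quantities belonging to $\widetilde{\bm W}$ by a tilde, and put
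\[
\bm C=\bm R^T\widetilde{\bm R}=\bm S^{-1/2}\bm W^T\bm g\widetilde{\bm W}\widetilde{\bm S}^{-1/2},\qquad
\Psi=-\sum\nolimits_k\mu_k\log\det(\bm I_2-\zeta\bm C_k^T\bm C_k).
\]
Consider one period of the Gaussian series of period $n'$ whose block circulant covariance has the Fourier blocks $\bm f_k$. Let $L_W$ be the likelihood ratio, with respect to this law, of the series with the blocks $\bm f_k^W$.

\begin{lemma}\label{lem:pair}
For large $n$ and all $\bm W,\widetilde{\bm W}\in\mathcal A$, we have $\E[L_WL_{\widetilde W}]\le e^{\beta m\Psi/2}$, where the expectation is under the periodic background.
\end{lemma}
\begin{proof}
Let $\|\bm\Delta\|,\|\widetilde{\bm\Delta}\|<1$. By Gaussian integration, the likelihood ratios of $N(\bm0,\bm I+\bm\Delta)$ and $N(\bm0,\bm I+\widetilde{\bm\Delta})$ with respect to $N(\bm0,\bm I)$ have inner product $\det(\bm I-\bm\Delta\widetilde{\bm\Delta})^{-1/2}$. After whitening and Fourier transformation, this gives
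\[
\log\E[L_WL_{\widetilde W}]=\frac12\sum_k\sum_{j\ge1}\frac1j\tr\big[(\bm H_k\bm C_k\widetilde{\bm H}_k\bm C_k^T)^j\big].
\]
By \cref{eq:Theta}, for large $n$ we have $\|\bm H_k\|^2\le\zeta$ and ${\rm Re}[\bm H_k^2]\preceq m_0\mu_k\bm I_2$. Since $\bm C_k$ is real, the Lieb--Thirring inequality \cite[Section IX.2]{Bhatia} bounds the Schatten norm by
\[
\|\bm H_k\bm C_k\|_{2j}^{2j}\le\tr\big[\bm H_k^{2j}(\bm C_k\bm C_k^T)^j\big]\le\zeta^{j-1}m_0\mu_k\tr\big[(\bm C_k^T\bm C_k)^j\big].
\]
The same bound holds for $\widetilde{\bm H}_k\bm C_k^T$. By H\"older's inequality, it also bounds the modulus of the $j$th trace above. Summation gives $m_0\Psi/(2\zeta)\le\beta m\Psi/2$.
\end{proof}

\begin{lemma}\label{lem:moment}
Uniformly over $\bm W\in\mathcal A$, we have $\E\big[e^{\beta m\Psi/2}\,\mathbf 1\{\widetilde{\bm W}\in\mathcal A\}\big]\le C$ for large $n$, where the expectation is over the Gaussian matrix $\widetilde{\bm W}$.
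\end{lemma}
\begin{proof}
\emph{Small overlaps.}
The function $\bm C(\omega)$ is uniformly Lipschitz and $\mu_k\ge c/n$, so $\Psi\ge c\max_k\|\bm C_k\|^3$. Fix $\beta'\in(\beta,1)$. If $\delta_1$ is small, all $\bm C_k$ are small on $\{\Psi\le\delta_1\}$. On this set, for large $n$,
\[
\beta\Psi\le\beta'\tr(\widetilde{\bm W}^T\bm\Omega\widetilde{\bm W}),\qquad
\bm\Omega=\sum\nolimits_k\mu_k\,\bm g_k^{1/2}\bm R_k\bm R_k^T\bm g_k^{1/2}.
\]
By \cref{eq:bal}, $\bm O\preceq\bm\Omega\preceq\bm I$. Also $\tr\bm\Omega\le2\max_k\|\bm g_k\|\le C$. This set therefore contributes at most
\[
\det(\bm I-\beta'\bm\Omega)^{-1}\le(1-\beta')^{-\tr\bm\Omega}\le C .
\]

\emph{Large overlaps.}
Put
\[
\bm g^\flat=\bm g^{1/2}(\bm I-\zeta\bm R\bm R^T)\bm g^{1/2}\succeq(1-\zeta)\bm g,\qquad
\bm Z=\widetilde{\bm W}^T\bm g^\flat\widetilde{\bm W}.
\]
Since $\bm Z=\widetilde{\bm S}^{1/2}(\bm I_2-\zeta\bm C^T\bm C)\widetilde{\bm S}^{1/2}$, we have $\Psi=-\sum_k\mu_k\log\det\bm Z_k+o(1)$. The functions $\bm Z(\omega)$ are uniformly Lipschitz and lie between $c\bm I_2$ and $C\bm I_2$. For $\delta_2>0$, cover all such functions by balls of radius $\delta_2$ in the uniform norm, with centers in the same family. The number of balls does not depend on $n$.

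Fix a center $\bm Z^0$ and put
\[
\Psi^0=-\sum\nolimits_k\mu_k\log\det\bm Z_k^0,\qquad\bm P=\sum\nolimits_k\mu_k(\bm Z_k^0)^{-1}\otimes\bm g_k^\flat .
\]
Let $\bm y={\rm vec}\,\widetilde{\bm W}$. When $\widetilde{\bm W}\in\mathcal A$ and $\bm Z$ lies in the ball, we have $\Psi=\Psi^0+O(\delta_2)$ for large $n$, and
\[
\bm y^T\bm P\bm y=\sum\nolimits_k\mu_k\tr\big[(\bm Z_k^0)^{-1}\bm Z_k\big]\le2+C\delta_2\le\|\bm y\|^2+C'\delta_2 .
\]
Comparing the Gaussian densities with precision matrices $m\bm I$ and $m\bm P$, we see that this event has probability at most $e^{C\delta_2m}(\det\bm P)^{-1/2}$.

Replacing $\bm g^\flat$ by $\bm g$ changes $\bm P\succeq c\bm I$ by $O(1)$ in the trace norm, and hence changes $\log\det\bm P$ by $O(1)$. By \cref{eq:bal}, the map $(\bm B_k)\mapsto\sum_k\mu_k\bm B_k\otimes\bm g_k$ is positive and unital. The operator Jensen inequality for the logarithm \cite{Choi} gives
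\[
\log\det\bm P\ge\sum\nolimits_k\mu_k\tr\big[\log\big((\bm Z_k^0)^{-1}\big)\otimes\bm g_k\big]-C=m\Psi^0-C .
\]
A ball that meets $\{\Psi>\delta_1\}$ thus contributes at most $C\exp\big(-(1-\beta)\delta_1m/2+C\delta_2m\big)$. These constants do not depend on $\delta_2$. For small $\delta_2$, the total contribution of such balls tends to zero.
\end{proof}

We can now prove the second half of the main theorem.

\begin{proof}[Proof of \cref{thm:main}{\rm(ii)}]
Let $L$ be the prior mean of $L_W$. \Cref{lem:pair,lem:moment} give $\E L^2\le C$. Apply the test to the first $n$ frames of the periodic series. If it reports ``traveling'' with probability $\alpha$ under the background, then by the Cauchy--Schwarz inequality it does so with probability at most $C\sqrt\alpha$ for some $\bm W\in\mathcal A$.

It remains to remove the periodicity. For $\bm f$ and for each $\bm f^W$, the periodic series has covariances $\sum_j\bm\Gamma(h+jn')$. For $|h|<n$, these differ from $\bm\Gamma(h)$ by $O((n'-|h|)^{-2})$. The two covariance matrices of the first $n$ frames therefore differ, in squared Frobenius norm, by at most
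\[
Cm\sum_{|h|<n}\frac{n-|h|}{(n'-|h|)^4}\le\frac{C'm}{(n'-n)^2}\longrightarrow0 .
\]
Both matrices lie between $c\bm I$ and $C\bm I$. Hence the Kullback--Leibler divergence of the two Gaussian laws tends to zero, and so does their total variation distance, uniformly in $\bm W$. All the probabilities above change by $o(1)$, which completes the proof.
\end{proof}

\section{Applications to Time-Series Analysis}\label{sec:app}
\subsection{Locating the Waves}
The leverage condition in \cref{alg:test} allows an arbitrary number of traveling waves. When there are only a few, the norm of $\bm Q$ suffices, and a leading eigenvector points toward them.

\begin{theorem}\label{thm:locate}
Let $m/n\to\gamma\in(0,\infty)$, and let $\bm f$ satisfy \cref{def:class} with $\bm T=\bm I$. Suppose that, for all $\omega$, the columns of ${\rm Im}\,\bm f(\omega)$ lie in one real subspace $\mathcal W$ of fixed dimension $q$. Let $r$ be a template with $\cI(r)>\gamma$ such that \cref{eq:dom} holds for some filter and a fixed $h>0$. Let $\bm y$ be a unit eigenvector of $\imath\bm Q$ for its largest eigenvalue, and put $\widehat{\bm z}=\bm U_\s\bm\Sigma_\s^{-1}\bm y$. Then for each $\eta>0$, with probability tending to one,
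\[
\|\bm Q\|>1-\eta,\qquad\|\mathcal P_{\mathcal W}\widehat{\bm z}\|\ge c\,\|\widehat{\bm z}\| .
\]
Here $\mathcal P_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$, and $c>0$ depends only on $K,\gamma,r$.
\end{theorem}
\begin{proof}
We may assume that $\eta$ is small. The projection of the series onto $\mathcal W^\perp$ is a standing-wave background. Work on the intersection of the events $\cE_n$ for the full and the projected series. For the weights $w$ of Step~2, their leverages differ by at most $q/N$. So \cref{lem:null} applies to the projected series. The compression $\bm M_s^\perp$ of $\bm M_s$ to $\mathcal W^\perp$ therefore satisfies $\bm M_s^\perp\succeq c\bm I$, and its leverages are $d_g\ell_g+o(1)$.

Suppose that $\|\bm Q\|\le1-\eta$. By the Schur complement formula, $\bm M_s^{-1}-((\bm M_s^\perp)^{-1}\oplus\bm O)$ is then a bounded matrix of rank at most $q$. Hence $\widehat\ell_g(s)=d_g\ell_g+o(1)$, and the algorithm reports ``standing''. This contradicts \cref{lem:alt}, so $\|\bm Q\|>1-\eta$.

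By \cref{eq:Q}, $\widehat{\bm z}^*\bm M_s\widehat{\bm z}=1-\|\bm Q\|<\eta$, while $1=\widehat{\bm z}^*\bm A_\s\bm A_\s^T\widehat{\bm z}\le C\|\widehat{\bm z}\|^2$. Since $\bm M_s^\perp\succeq c\bm I$ and $\|\bm M_s\|\le C$, we obtain
\[
c\|\widehat{\bm z}\|^2-C\|\widehat{\bm z}\|\,\|\mathcal P_{\mathcal W}\widehat{\bm z}\|\le\widehat{\bm z}^*\bm M_s\widehat{\bm z}\le C\eta\|\widehat{\bm z}\|^2 .
\]
Taking $C\eta\le c/2$ completes the proof.
\end{proof}

For comparison, a random filter has a relative projection onto $\mathcal W$ of order $\sqrt{q/m}$.

\subsection{Length of a Record}
Suppose that a wave has $|\rho|\ge\rho_0$ on a fraction $\phi$ of the frequency axis. By \cref{thm:main}(i), it is detected once $n/m$ exceeds $(1+\rho_0^{-2})/\phi$ by a fixed margin. Conversely, every rotary spectrum supported on that fraction has $\cI(\rho)<\phi/2$. By \cref{thm:main}(ii), no degree of coherence in that band guarantees detection when $\gamma\ge\phi/2$.

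As an illustration, the brain record analyzed in \cite{WDW} has $316$ frames taken $0.72$ seconds apart and is filtered to $0.01$--$0.1$ Hz. Thus $\phi\approx0.13$ and $n\phi/2\approx20$. Read at this finite size, the formula suggests that a guarantee based on coherence alone requires a reduction to about twenty channels or fewer, or a longer record. This does not show that the waves reported there are spurious. The lower bound concerns the least favorable waves with a given rotary spectrum, and a large amplitude or known spatial structure may make a particular wave easier to find.

\section{Conclusions}\label{sec:con}
For stationary Gaussian series with smooth, well-conditioned spectra and proportional dimensions, the minimax threshold for detecting a traveling wave is $n\,\cI(\rho)=m$. It is the same at every standing-wave background. It is attained without knowledge of that background by the right factor of a balanced CDSVD together with a leverage check. One scaling, with weights $\rho^2/(1+\rho^2)$, underlies both the test and the least favorable prior.

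Several questions remain. We have not treated the critical case, non-Gaussian data, or spectra with lines such as pure sinusoids. The family of templates does not grow with $n$, but it grows quickly with $K$ and $1/\delta$, and a faster search would be useful. The results are asymptotic, and the choice of the tolerance for short records has yet to be studied numerically.

\end{document}
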